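# EXTREMAL SETS OF UNIQUENESS ON THE CUBE: $2^{\Theta(k^3)}$ IN DEGREE FOUR, AND NO STABILITY IN ANY FIXED DEGREE $q\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u(k,q)$ be the least size of a subset of $\{-1,+1\}^k$ on which no nonzero non-negative function of degree at most $q$ vanishes. A recent paper proves $u(k,q)\ge\sum_{i\le m}\binom ki$, where $m=\lfloor q/2\rfloor$. It asks whether this is attained at $q=4$, and leaves the classification of the extremal sets open even at $q=2$. The value of $u(k,q)$ turns out to be a result of Aspnes, Beigel, Furst and Rudich in another language, and our subject is the sets that attain it. For $2\le q\le5$ we prove that there are $2^{\Theta(k^{m+1})}$ of them. In particular the bound $1+k+\binom k2$ at $q=4$ is attained by $2^{\Theta(k^3)}$ sets. Up to the constant in the exponent, this is the number of all sets of that size. For every fixed $q\ge6$ we obtain the same count for inclusion-minimal sets with at most $u(k,q)+2k^{m-2}$ points. In both cases, for large $k$, a positive proportion of the points can be prescribed arbitrarily on $(1-\varepsilon)k$ of the coordinates. It follows that parity has $2^{\Theta(k^3)}$ best approximations by threshold functions of degree $k-5$.

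## 1. Introduction

**The objects.** Write $w_L(x)=\prod_{j\in L}x_j$ for the Walsh functions on $\{-1,+1\}^k$. Let $B^k_q$ be the span of those with $|L|\le q$, and $(B^k_q)_+$ its non-negative cone. A set $U$ is a *set of uniqueness* for this cone if no nonzero member of the cone vanishes on $U$. By Theorem 2.2 of [3], these are the sample supports for which the maximum likelihood estimator of the corresponding exponential family exists.

A set of uniqueness is *minimal* if no proper subset is one, and *extremal* if it has the least possible size $u(k,q)$. Throughout, $m=\lfloor q/2\rfloor$. Asymptotic statements are for fixed $q$ and $k\to\infty$.

**The source and its questions.** The source [1] settles a conjecture of Skalski and Stroiński [2] by proving

$$u(k,q)\ \ge\ \sum_{i\le m}\binom ki .\tag{1}$$

Such an inequality can be strengthened by raising its right-hand side, or by describing the sets that attain or nearly attain it. The source raises both possibilities. Its Remark 3.5 names $q=4$ as the first even degree in which attainment is undecided. Its Section 7 finds exactly two extremal sets for $k=3$, $q=2$, and leaves their classification for general $k$ open.

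The numerical question already has an answer in complexity theory. Aspnes, Beigel, Furst and Rudich [4] determined how well the sign of a polynomial of given degree can approximate parity, and by duality this is the problem of computing $u(k,q)$ (Proposition 6.1). In particular (1) is an equality for even $q<k$ (Proposition 2.5). The example is a union of Hamming spheres about one centre, and it has at most $2^k$ images under the symmetries of the cube. One might therefore hope that every extremal set resembles it.

**What is settled here.**

- *The number of extremal sets* (Theorem 5.1). For $2\le q\le5$ it is $2^{\Theta(k^{m+1})}$. This means $2^{\Theta(k^2)}$ for $q=2,3$ and $2^{\Theta(k^3)}$ for $q=4,5$.
- *Every higher degree* (Theorem 5.2). For fixed $q\ge6$ there are $2^{\Theta(k^{m+1})}$ minimal sets of uniqueness with at most $u(k,q)+2k^{m-2}$ points. Their size is within a factor $1+O(k^{-2})$ of the optimum.
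- *Prescribed projections* (Theorem 5.3). Fix $\varepsilon\in(0,1)$. For large $k$, every set of at most $c\,k^m$ points in dimension $\lfloor(1-\varepsilon)k\rfloor$ lies in a coordinate projection of one of these sets. Here $c=c(q,\varepsilon)>0$.
- *No stability* (Corollary 5.4). For every fixed $q\ge2$, some $2^{\Omega(k^{m+1})}$ of these sets differ pairwise in $\Omega(k^m)$ points, even after applying symmetries of the cube.

The exponent $m+1$ is the largest possible, because a set of $O(k^m)$ points is described by $O(k^{m+1})$ bits.

**Where the argument comes from.** We choose $m$ large blocks of coordinates. A symmetric *seed* forces a non-negative function to vanish wherever some block is constant. The rest of the cube is then reached through $\Theta(k^m)$ *cells* of bounded size, each a product of sets of signed rows of Hadamard matrices. A cell works equally well for any values of the coordinates that it does not involve, so a typical cell carries $\Theta(k)$ free bits.

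The difficulty is to waste no points. Within a group of $n$ coordinates, the symmetric choice would be the $n$ neighbours of a vertex, but equality in (1) leaves room for only $n-1$ points. Lemma 3.1 makes $n-1$ suffice. In degree four the general seed still has one point too many, and Proposition 4.2 supplies a different seed that does not.

Several ingredients are classical. Averaging over permutations is due to Minsky and Papert [5]. Passing from degree $2m$ to $2m+1$ is the fold-over of design theory. Certifying uniqueness by a signed measure is Lemma 2.2 of [1]. Treating the cells in the order of a product of chains imitates multivariate Newton interpolation. We offer as new the constructions of Sections 3 and 4 and their consequences.

**What is not claimed.** For $q\ge6$ we fall short of counting the exactly extremal sets: we have not removed the excess $2k^{m-2}$. We do not determine the constants in the exponents. Proposition 4.1 uses compactness, so it gives no explicit threshold for $k$. The value of $u(k,q)$ is not claimed as new.

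## 2. Preliminaries

It is convenient to identify antipodal points. Put $\mathcal P_N=\{-1,+1\}^N/\pm$. Let $E^N_m$ be the span of the $w_L$ with $|L|$ even and at most $2m$; its members are functions on $\mathcal P_N$. For a given $m$, we say that $U\subseteq\mathcal P_N$ *forces* $F\subseteq\mathcal P_N$ if every non-negative $\varphi\in E_m^N$ that vanishes on $U$ also vanishes on $F$.

The weight $|x|$ of a sign vector is its number of entries equal to $-1$. For $a\in\mathbb N^p$, where $\mathbb N=\{0,1,\dots\}$, we put $|a|=\sum a_i$. The all-ones vector is $\mathbf 1$ and the unit vectors are $e_i$. Set

$$r(N,m)=\sum_{\substack{j\le m\\ j\equiv m\ (\mathrm{mod}\ 2)}}\binom Nj=\sum_{i\le m}\binom{N-1}i .$$

**Lemma 2.1.** *Suppose $U$ forces $\mathcal P_N$.*

1. *Fix a coordinate. Represent each point of $U$ with that coordinate equal to $+1$, and then delete the coordinate. The resulting $|U|$ points form a set of uniqueness for $(B^{N-1}_{2m})_+$.*
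2. *The $2|U|$ representatives of the points of $U$ form a set of uniqueness for $(B^N_{2m+1})_+$.*

*Proof.* For (1), multiply the odd-degree terms of $\varphi\in B_{2m}^{N-1}$ by the deleted coordinate. This gives the even extension of $\varphi$, which lies in $E_m^N$. For (2), consider $\varphi(x)+\varphi(-x)\in E^N_m$. □

**Lemma 2.2** (averaging)**.** *Let $X_1,\dots,X_p$ be disjoint sets of coordinates. Let $s_i$ be the mean of $x$ on $X_i$, and let $z$ denote the remaining coordinates. If $\varphi$ has degree at most $2m$, its average over permutations within the $X_i$ has the form*

$$\bar\varphi=\sum_{\beta\in\mathbb N^p,\ |\beta|\le m}p_\beta(s,z)\prod_i(1-s_i^2)^{\beta_i},$$

*where $p_\beta$ is multilinear of degree at most $2(m-|\beta|)$. If $\varphi$ is even, the $p_\beta$ can be taken even.*

*Proof.* For $L\subseteq X_i$, the average of $w_L$ is a polynomial in $s_i$ with the degree and parity of $|L|$ [5]. Now substitute $s_i^2=1-(1-s_i^2)$. □

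**Lemma 2.3.** *Let $\tau_0<\dots<\tau_{r+1}$. A polynomial of degree at most $r$ that is non-negative at these nodes and vanishes at $\tau_r,\tau_{r-2},\dots$ is zero.*

*Proof.* Its divided difference over the $r+2$ nodes is zero. The coefficients of that divided difference alternate in sign, and they are negative exactly at $\tau_r,\tau_{r-2},\dots$. So the polynomial vanishes at every node. □

**Lemma 2.4.** *For $N\ge2m+2$, the set $V_m=\{x:\ |x|\le m,\ |x|\equiv m \pmod 2\}$ has $r(N,m)$ points in $\mathcal P_N$ and forces $\mathcal P_N$. The same holds for each of its translates $cV_m$, where $c$ is a sign vector.*

*Proof.* By Lemma 2.2, the average of $\varphi\in E_m^N$ over the points of weight $t$ is $g(t(N-t))$, with $\deg g\le m$. If $\varphi\ge0$ vanishes on $V_m$, then Lemma 2.3 with $\tau_t=t(N-t)$ gives $g=0$. Hence $\varphi=0$. □

**Proposition 2.5** (cf. [4])**.** *For $2m<k$ we have $u(k,2m)=r(k+1,m)$. For $2m+1<k$ we have $u(k,2m+1)=2r(k,m)$.*

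*Proof.* Lemmas 2.1 and 2.4 give the upper bounds, and (1) is the lower bound in even degree. Functions of the form $(1\pm x_1)\psi(x_2,\dots,x_k)$ show that a set of uniqueness in degree $2m+1$ meets each of the two half-cubes in a set of uniqueness in degree $2m$. Thus $u(k,2m+1)\ge2u(k-1,2m)$. □

## 3. The free cells

Fix $m\ge1$.

**Lemma 3.1** (one cell)**.** *For every sufficiently large power of two $n$ there is a set $H_n\subseteq\{-1,+1\}^n$ of $n-1$ vectors, orthogonal to one another and to $\mathbf 1$, such that the following holds.*

*Let $n_1,\dots,n_m$ be such powers of two, and let $d\ge0$. Let $f\ge0$ have degree at most $2m$ on*

$$\{-1,+1\}^{n_1}\times\dots\times\{-1,+1\}^{n_m}\times\{-1,+1\}^d,$$

*and suppose $f$ vanishes whenever one of its first $m$ arguments is $\pm\mathbf 1$. If $f$ vanishes on $H_{n_1}\times\dots\times H_{n_m}\times\{z_0\}$ for a single $z_0$, then $f=0$.*

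*Proof. The set $H_n$.* Take a Sylvester–Hadamard matrix of order $n\ge4m$, with first row $\mathbf 1$. Multiply the other rows by independent random signs, and let $b$ be their sum. Put $R=n/(4m)$. By Hoeffding's inequality,

$$\mathbb P\big(\max_j|b_j|\ge R\big)\le 2n\,e^{-n/(32m^2)},$$

which is less than $1$ for large $n$. Fix signs for which all $|b_j|<R$, and let $H_n$ consist of these $n-1$ signed rows.

*Three measures.* Let $g_j=\mathbf 1-2e_j$ and $G_n=\{\pm g_1,\dots,\pm g_n\}$. This set is disjoint from $H_n$. Let $\nu$ be counting measure on $H_n$, and define measures on $G_n$ by

$$\mu(\pm g_j)=\frac n8\mp\frac{b_j}4,\qquad \eta(\pm g_j)=\frac{R\pm b_j}4 .$$

On $G_n$ we have $0<\eta<n/(8m)$ and $\mu>n/8-n/(16m)$. Therefore

$$\eta>0\quad\text{and}\quad\mu>(m-1)\eta\qquad\text{on }G_n.\tag{2}$$

The members of $B^n_2$ that vanish at $\pm\mathbf 1$ are spanned by the functions $1-y_jy_l$ with $j\ne l$, together with the forms $\langle v,y\rangle$ with $\langle v,\mathbf 1\rangle=0$. The latter are exactly the members of $B^n_1$ that vanish at $\pm\mathbf 1$. Orthogonality of the columns of the matrix, and the identity $\langle v,g_j\rangle=-2v_j$, give

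$$\int(1-y_jy_l)\,d\nu=n=\int(1-y_jy_l)\,d\mu,$$

$$\int\langle v,y\rangle\,d\nu=\langle v,b\rangle=\int\langle v,y\rangle\,d\mu=-\int\langle v,y\rangle\,d\eta .$$

Any function $h$ can be made to vanish at $\pm\mathbf 1$ by subtracting $h(\mathbf 1)\frac{1+y_1}2+h(-\mathbf 1)\frac{1-y_1}2$. So, after adding suitable signed atoms at $\pm\mathbf 1$, the measure $\nu-\mu$ annihilates all of $B^n_2$, and $\nu+\eta$ annihilates all of $B^n_1$.

*The certificate.* Use the subscript $i$ for the measures on the $i$-th factor, and put

$$\rho=\sum_{i=1}^m(\nu_i-\mu_i)\otimes\bigotimes_{l\ne i}(\nu_l+\eta_l).$$

With the atoms included, the $i$-th term annihilates a Walsh function unless that function has degree at least $3$ in factor $i$ and at least $2$ in every other factor. This would require total degree at least $2m+1$. The atoms contribute nothing to the integral of $f$, by the vanishing hypothesis. Hence, also without the atoms,

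$$\int f(\cdot,z_0)\,d\rho=0 .$$

Consider a point of $\prod_i(H_{n_i}\cup G_{n_i})$, and let $I$ be the set of indices $i$ for which its $i$-th component lies in $G_{n_i}$. Its mass under $\rho$ is

$$\Big(m-|I|-\sum_{i\in I}\frac{\mu_i}{\eta_i}\Big)\prod_{i\in I}\eta_i .$$

By (2), this is strictly negative when $I\ne\emptyset$. When $I=\emptyset$, the function $f(\cdot,z_0)$ vanishes at the point. Since $f\ge0$, it follows that $f(\cdot,z_0)=0$ on $\prod_iG_{n_i}$.

*Conclusion.* Average $f$ over permutations within each of the first $m$ factors. The coefficient of $w_L(z)$ in the average is a polynomial in $s_1,\dots,s_m$ of degree at most $2m-|L|$. It vanishes at every attained value of $s$ with some $s_i=\pm1$. Each $s_i$ attains more than $2m$ values, so this polynomial is divisible by $\prod_i(1-s_i^2)$. Comparing degrees gives

$$\bar f=\gamma\prod_i(1-s_i^2),$$

with $\gamma$ a constant independent of $z$. The zeros on $\prod_iG_{n_i}\times\{z_0\}$ give $\gamma=0$. Thus $f=0$. □

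Now let $X_1,\dots,X_m$ be disjoint blocks of the $N$ coordinates, of sizes $N_1,\dots,N_m$. There may be further coordinates outside the blocks. Put

$$F=\{x\in\mathcal P_N:\ x\text{ is constant on at least one block}\}.$$

Fix a power of two $n$, depending only on $m$, such that Lemma 3.1 applies to both $n$ and $2n$. The integers $n-1$ and $2n-1$ are coprime. So, when $N_i$ is large, we can choose

$$0=d_{i,0}<d_{i,1}<\dots<d_{i,J_i}=N_i-1$$

with every difference equal to $n-1$ or $2n-1$.

Order each block. A *cell* is an index $j\in\prod_i\{1,\dots,J_i\}$. Its *free coordinates* $D_j$ are the first $d_{i,j_i-1}$ coordinates of each $X_i$, together with all coordinates outside the blocks.

**Proposition 3.2.** *To every choice of sign vectors $z_j\in\{-1,+1\}^{D_j}$, one for each cell, there corresponds a set $T\subseteq\mathcal P_N\setminus F$ with the following properties.*

1. *$|T|=\prod_i(N_i-1)$, and $F\cup T$ forces $\mathcal P_N$.*
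2. *For each cell $j$, some point of $T$ has a representative equal to $z_j$ on $D_j$.*
3. *Different choices give different sets $T$.*

*Proof.* Let $h_i(x)$ be the least $l$ such that $x$ is constant on the coordinates of $X_i$ after the first $d_{i,l}$. Then $F$ is the set where some $h_i$ is zero.

For a cell $j$, the sign vectors with $h(x)\le j$ componentwise form a cube

$$\prod_i\{-1,+1\}^{n_i}\times\{-1,+1\}^{D_j},\qquad n_i=d_{i,j_i}-d_{i,j_i-1}+1\in\{n,2n\}.$$

The $i$-th factor records the coordinates of $X_i$ in positions $d_{i,j_i-1}+1,\dots,d_{i,j_i}$, followed by the common value of all later ones. This component equals $\pm\mathbf 1$ exactly when $h_i(x)<j_i$.

In this cube let $T_j=\prod_iH_{n_i}\times\{z_j\}$, and let $T$ be the image of $\bigcup_jT_j$ in $\mathcal P_N$. The points of $T_j$ have $h=j$, and no $H_{n_i}$ contains an antipodal pair. This gives (2), (3), disjointness from $F$, and

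$$|T|=\sum_j\prod_i(d_{i,j_i}-d_{i,j_i-1})=\prod_i(N_i-1).$$

Let $\varphi\in E^N_m$ be non-negative and vanish on $F\cup T$. We show by induction on $\sum_i j_i$ that it vanishes on $\{h\le j\}$. Its restriction to that cube has degree at most $2m$. It vanishes wherever $h_i<j_i$: by the hypothesis on $F$ if $j_i=1$, and by induction otherwise. It also vanishes on $T_j$, so Lemma 3.1 applies. The cube of the last cell is the whole of $\{-1,+1\}^N$. □

## 4. Two seeds

It remains to force $F$ economically. To reach the extremal size, we may spend $r(N,m)-\prod_i(N_i-1)$ points. The first seed meets this budget for $m=1$ and exceeds it by $O(N^{m-2})$ in general.

**Proposition 4.1.** *Suppose exactly $m+2$ coordinates lie outside the blocks, and all $N_i$ are sufficiently large in terms of $m$. Then $F$ is forced by a set $S\subseteq F$ with*

$$|S|\le r(N,m)-\prod_iN_i+\sum_i\prod_{l\ne i}N_l .$$

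*Proof. The set.* Take $t\in\{-1,+1\}^m$, $z\in\{-1,+1\}^{m+2}$ and $a\in\mathbb N^m$. Let $O(t,z,a)$ consist of the points that equal $z$ outside the blocks and that differ from the constant $t_i$ in exactly $a_i$ places of $X_i$, for each $i$. Write $(-1)^a$ for the vector with entries $(-1)^{a_i}$. Let $S$ be the union of

- (i) the sets $O((-1)^a,z,a)$ with $|a|+|z|\le m$, $|a|+|z|\equiv m\pmod 2$ and $a\ne\mathbf 1$;
- (ii) the $m$ sets $O(-\mathbf 1,\mathbf 1,\mathbf 1-e_i)$.

Every $a$ in this list has a zero entry, so $S\subseteq F$. By Vandermonde's identity, the sizes in (i) would sum to $r(N,m)$ if $a=\mathbf 1$ were allowed. This gives the bound on $|S|$.

*Passage to a limit.* Suppose that, along a sequence with $\min_i N_i\to\infty$, some non-negative $\varphi\in E_m^N$ vanishes on $S$ but not on all of $F$. By Lemma 2.2, with the coefficients rescaled, its average is

$$\bar\varphi=\sum_{|\beta|\le m}p_\beta(s,z)\prod_i\Big(\frac{N_i(1-s_i^2)}4\Big)^{\beta_i}.$$

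The term $\beta=\mathbf 1$ vanishes on $F$, so the other $p_\beta$ are not all zero. Scale $\varphi$ so that their largest coefficient has absolute value $1$, and pass to a subsequence along which they converge. We use the same names for the limits.

On $O(t,z,a)$ we have $s_i=t_i(1-2a_i/N_i)\to t_i$ and $N_i(1-s_i^2)/4\to a_i$. Writing $v=(t,z)$, we obtain

$$f(v,a)=\sum_{|\beta|\le m,\ \beta\ne\mathbf 1}p_\beta(v)\,a^\beta,\qquad p_\beta\in E^{2m+2}_{m-|\beta|},$$

where the $p_\beta$ are not all zero. This function is non-negative whenever $a\in\mathbb N^m$ has a zero entry. It vanishes at the triples listed in (i) and (ii).

*A fact about leading coefficients.* Let $g$ be a polynomial that is non-negative on $\mathbb N^p$ and has no monomial lexicographically larger than $a^\beta$. Then:

- (a) the coefficient of $a^\beta$ is non-negative;
- (b) that coefficient is zero if, for some $r\ge\beta$ componentwise, $g$ vanishes on the grid $\{a\in\mathbb N^p:\ a\le r,\ a\equiv r\pmod 2\}$.

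Both follow by induction on $p$, the case $p=0$ being trivial. Indeed, $g$ has degree at most $\beta_1$ in $a_1$. Letting $a_1\to\infty$ shows that the coefficient $g_1$ of $a_1^{\beta_1}$ is non-negative on $\mathbb N^{p-1}$. Its exponents are lexicographically at most $(\beta_2,\dots,\beta_p)$. In case (b), Lemma 2.3 shows that $g$ is identically zero on every line in the first direction that meets the grid. So $g_1$ vanishes on the grid in the remaining variables.

*The contradiction.* Let $\beta$ be lexicographically largest with $p_\beta\ne0$. It has a zero entry $\beta_i$. Setting $a_i=0$ and using (a) gives $p_\beta\ge0$.

Let $V$ be the translate of $V_{m-|\beta|}\subseteq\{-1,+1\}^{2m+2}$ centred at $((-1)^\beta,\mathbf 1)$. Take $v=(t,z)\in V$, and choose $r_i\in\{\beta_i,\beta_i+1\}$ so that $t=(-1)^r$. Then $|r|+|z|$ is $|\beta|$ plus the distance from $v$ to the centre. It is therefore at most $m$ and congruent to $m$ modulo $2$.

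If $r\ne\mathbf 1$, then $f(v,\cdot)$ vanishes on the grid of $r$, by (i). If $r=\mathbf 1$, then $v=(-\mathbf 1,\mathbf 1)$. In that case replace $r$ by $\mathbf 1-e_i$, where $\beta_i=0$. The new grid is a single point, at which $f(v,\cdot)$ vanishes by (ii).

In both cases $r\ge\beta$ and $r$ has a zero entry. Set the corresponding variable to zero and apply (b). This gives $p_\beta(v)=0$. Thus $p_\beta$ is non-negative and vanishes on $V$, so $p_\beta=0$ by Lemma 2.4. This contradicts the choice of $\beta$. □

For $m=2$ the first seed is one point over budget. The second seed is built from two translates of $V_2$, each missing a point that the other controls.

**Proposition 4.2.** *Let $m=2$ and $N=N_1+N_2$, with $N_1,N_2\ge6$. Then $F$ is forced by a set $S\subseteq F$ with*

$$|S|\le\binom{N_1+1}2+\binom{N_2+1}2=r(N,2)-(N_1-1)(N_2-1).$$

*Proof.* First work in $\mathcal P_M$, with $M\ge7$. Let $A$ have weight $2$ and $B$ have weight $1$. We claim that a non-negative $\varphi\in E_2^M$ vanishing on $V_2\setminus\{A\}$ satisfies

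$$\varphi(B)\le\kappa_M\,\varphi(A),\qquad\kappa_M=\frac{2(M-4)}{(M-2)(M-5)}<1 .\tag{3}$$

The average of $\varphi$ over weight $t$ is $g(\tau_t)$, where $\tau_t=t(M-t)$ and $\deg g\le2$. We have

$$g(0)=0,\qquad g(\tau_1)\ge\frac{\varphi(B)}M,\qquad g(\tau_2)=\frac{\varphi(A)}{\binom M2},\qquad g(\tau_3)\ge0 .$$

Express $g(\tau_1)$ by Lagrange interpolation from the nodes $0,\tau_2,\tau_3$. The coefficient of $g(\tau_3)$ is negative, so

$$g(\tau_1)\le\frac{\tau_1(\tau_3-\tau_1)}{\tau_2(\tau_3-\tau_2)}\,g(\tau_2)=\frac{(M-1)(M-4)}{(M-2)(M-5)}\,g(\tau_2).$$

This proves (3).

Now write $F=F_1\cup F_2$, where $x$ is constant on $X_2$ in $F_1$ and constant on $X_1$ in $F_2$. Regarding the constant block as one coordinate identifies $F_i$ with $\mathcal P_{N_i+1}$. Members of $E_2^N$ restrict to members of $E_2^{N_i+1}$. The points $A=(\mathbf 1,\mathbf 1)$ and $B=(\mathbf 1,-\mathbf 1)$ belong to both $F_i$, and in each they differ in a single coordinate, up to overall sign.

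In $F_1$, take a translate $V'$ of $V_2$ whose centre is at distance $2$ from $A$ and distance $1$ from $B$. In $F_2$, take a translate $V''$ whose centre is at distance $2$ from $B$ and distance $1$ from $A$. Put

$$S=(V'\setminus\{A\})\cup(V''\setminus\{B\}).$$

This set satisfies the stated bound. If $\varphi\ge0$ vanishes on $S$, then (3) gives

$$\varphi(B)\le\kappa_{N_1+1}\,\varphi(A)\quad\text{and}\quad\varphi(A)\le\kappa_{N_2+1}\,\varphi(B).$$

Hence $\varphi(A)=\varphi(B)=0$. So $\varphi$ vanishes on all of $V'$ and $V''$, and therefore on $F_1$ and $F_2$ by Lemma 2.4. □

## 5. Counting the sets

**Theorem 5.1.** *For $2\le q\le5$, the number of extremal sets of uniqueness for $(B^k_q)_+$ is $2^{\Theta(k^{m+1})}$.*

**Theorem 5.2.** *For each fixed $q\ge6$, the number of minimal sets of uniqueness for $(B^k_q)_+$ with at most $u(k,q)+2k^{m-2}$ points is $2^{\Theta(k^{m+1})}$.*

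Write $\mathcal U(k,q)$ for the family counted in the relevant theorem.

**Theorem 5.3.** *For every $q\ge2$ and $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for large $k$. Every subset of $\{-1,+1\}^{\lfloor(1-\varepsilon)k\rfloor}$ with at most $ck^m$ points is contained in the projection of some member of $\mathcal U(k,q)$ onto the first $\lfloor(1-\varepsilon)k\rfloor$ coordinates.*

*Proof of Theorems 5.1–5.3.* The cube has at most $(2^k+1)^M$ subsets of size at most $M$. Since $u(k,q)=O(k^m)$, this gives the upper bounds.

*Construction.* Put $N=k+1$ for even $q$ and $N=k$ for odd $q$. Choose $m$ blocks of nearly equal size. If $m=2$, let them cover all coordinates and take the seed $S$ of Proposition 4.2. Otherwise leave $m+2$ coordinates outside and take the seed of Proposition 4.1.

For each set $T$ of Proposition 3.2, the union $S\cup T$ forces $\mathcal P_N$. Lemma 2.1 turns it into a set of uniqueness $U_T$ for $(B^k_q)_+$.

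*Size.* For $m=1$ and $m=2$, the bounds on the seeds give $|S\cup T|\le r(N,m)$. So $U_T$ is extremal by Proposition 2.5. For $m\ge3$, Bonferroni's inequality gives

$$|S\cup T|-r(N,m)\le\prod_i(N_i-1)-\prod_iN_i+\sum_i\prod_{l\ne i}N_l\le\sum_{|I|=m-2}\ \prod_{i\in I}N_i\le k^{m-2},$$

where the last step uses $\sum_i N_i\le k$. Hence $|U_T|\le u(k,q)+2k^{m-2}$.

*Minimality.* Let $\Lambda$ be the span of the products $\ell_1\cdots\ell_m$, where $\ell_i$ is a linear form on $X_i$ whose coefficients sum to zero. Its members vanish on $F$ and satisfy $\ell(-x)=(-1)^m\ell(x)$. Its dimension is $\prod_i(N_i-1)=|T|$.

Thus, for a representative $y$ of any point of $T$, some nonzero $\ell\in\Lambda$ vanishes on $(S\cup T)\setminus\{\pm y\}$. Use $\ell^2$ for even $q$, and $(1+y_1x_1)\ell^2$ for odd $q$. These functions show that no point arising from $T$ can be removed from $U_T$ without losing uniqueness.

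Choose a minimal set of uniqueness $U_T'\subseteq U_T$. It belongs to $\mathcal U(k,q)$ and retains every point arising from $T$. Its other points arise from $F$, so it determines $T$.

*Freedom.* Call a cell $j$ *late* if $d_{i,j_i-1}\ge(1-\varepsilon/2)N_i$ for all $i$. The differences $d_{i,l}-d_{i,l-1}$ are bounded in terms of $m$. So for large $k$ there are at least $ck^m$ late cells, with $c=c(q,\varepsilon)>0$. They share at least $\lfloor(1-\varepsilon)k\rfloor+1$ free coordinates.

Taking $\varepsilon=1/2$, Proposition 3.2(3) gives at least $2^{ck^{m+1}/2}$ different sets $T$. This proves Theorems 5.1 and 5.2.

For Theorem 5.3, assign each prescribed point to its own late cell, and write it on a fixed set of $\lfloor(1-\varepsilon)k\rfloor$ shared free coordinates. Set one further shared coordinate to $+1$ in these cells, and use it as the deleted coordinate when $q$ is even. By Proposition 3.2(2), the projection of $U'_T$ contains all the prescribed points. Permuting the coordinates finishes the proof. □

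**Corollary 5.4.** *For every $q\ge2$ there is $\delta>0$ such that, for large $k$, the family $\mathcal U(k,q)$ has a subfamily of at least $2^{\delta k^{m+1}}$ sets with*

$$|U\,\triangle\,\sigma U'|>\delta k^m$$

*for any two distinct members $U,U'$ and every symmetry $\sigma$ of the cube.*

*Proof.* A given set is within $\delta k^m$ changes of an image of at most $2^kk!\,(2^k+1)^{\delta k^m}=2^{(\delta+o(1))k^{m+1}}$ sets. Choose members greedily, with $3\delta$ smaller than the constant in the lower bound for $k^{-m-1}\log_2|\mathcal U(k,q)|$. □

## 6. Approximating parity, and what remains

A *threshold function of degree $d$* is the sign of a nowhere vanishing member of $B_d^k$. Its *error set* is the set of points where it differs from the parity function $w_{[k]}=x_1\cdots x_k$. The following standard duality connects [1] with [4].

**Proposition 6.1.** *For $q<k$, a set is a set of uniqueness for $(B_q^k)_+$ if and only if it contains the error set of a threshold function of degree $k-q-1$.*

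*Proof.* The orthogonal complement of $B_q^k$ is $w_{[k]}B^k_{k-q-1}$. If $p\in B^k_{k-q-1}$ and $p\,w_{[k]}>0$ off $U$, then pairing with $p\,w_{[k]}$ shows that $U$ is a set of uniqueness.

For the converse we use Stiemke's lemma [6]: a subspace of $\mathbb R^n$ containing no nonzero non-negative vector is orthogonal to a strictly positive vector. Apply it to the members of $B_q^k$ that vanish on $U$, regarded as functions on the complement of $U$. We obtain $c>0$ off $U$ such that, on $B_q^k$, the functional $\sum_{x\notin U}c(x)\varphi(x)$ depends only on $\varphi|_U$. So $c$ extends to a function orthogonal to $B_q^k$, which has the form $p\,w_{[k]}$ with $p\in B^k_{k-q-1}$. Adding a suitable small constant to $p$ removes its zeros and preserves its signs off $U$. □

**Corollary 6.2.** *For $2\le q\le5$, the number of threshold functions of degree $k-q-1$ at minimum Hamming distance from parity is $2^{\Theta(k^{m+1})}$. In degrees $k-5$ and $k-6$ it is $2^{\Theta(k^3)}$.*

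*Proof.* By Proposition 6.1, their error sets are exactly the extremal sets of uniqueness. A Boolean function is determined by its error set, so Theorem 5.1 applies. □

**Remark 6.3.** Proposition 3.2 wastes no points for any $m$, so the excess in Theorem 5.2 comes entirely from the seed. To extend Theorem 5.1 to every degree, it would suffice to force $F$ with $r(N,m)-\prod_i(N_i-1)$ of its points, for $m$ blocks of size proportional to $N$. We do not know whether this is possible for $m\ge3$.
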